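\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\wcf}{\mathcal F_m^{\mathrm W}}
\newcommand{\cbfc}{C_{\mathrm{BFC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the capacity regimes for Boolean function computation via channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter encodes an $m$-bit message into $n$ channel uses. The receiver must evaluate a Boolean function of the message, of which the transmitter knows only the Hamming weight or an upper bound on it. Zhu and Frey determined how $m$ scales with $n$ in three regimes of the weight, and located the computation capacity within a factor of two. We give a short elementary proof of their theorem, which also shows that their upper bound is the exact capacity in each regime. We assume that the channel obeys Shannon's coding theorem and its weak converse. For the upper bound at small weights we also assume a finite input alphabet, as does the identification converse quoted in the original proof; that bound is false for unrestricted alphabets. Our code is the one-probe membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh, followed by a channel code. Our converse counts the decoding sets directly by a perceptron argument, and needs neither a packing of functions nor any result on identification.
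\end{abstract}

\section{Introduction}

We study how to evaluate a Boolean function across a noisy channel when only the receiver knows the function. As an example, think of a door reader that scans the $m$-bit number $i$ of a badge and reports to a controller over a radio link. By day the controller checks $i$ against a list of revoked badges, and by night against a list of staff on duty. In both cases it needs the single bit
\[
f_T(i):=\one_{i\in T},
\]
where the list $T$ has at most $S$ entries and is unknown to the reader. How long can the badge numbers be if the link is used $n$ times?

This is the Boolean function computation (BFC) problem of Zhu and Frey \cite{ZF,ZFisit} for functions of Hamming weight at most $S$. The case $S=1$ is identification via channels \cite{AD}, and larger weights were studied by Ahlswede under the name $K$-identification \cite{Ahl}. The main theorem of \cite{ZF} divides the weights $S=S(m)$ into a small, a medium and a large regime. It gives the scaling of $m$ with $n$ in each, and bounds the capacity within a factor of two. Its achievability proof sharpens an estimate of \cite{AD} for set families with small pairwise intersections. Its converse selects well separated functions by a Gilbert bound, builds an identification code from them, and quotes the strong converse for identification \cite{HV,AW}, itself a substantial theorem. He, Yu and Zhu \cite{HYZ} later gave an explicit Reed--Solomon construction. It has a short analysis, but does not reach the rate of \cite{ZF} for small weights.

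Two earlier works are especially close to our argument. Our code is the membership data structure of Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV}. The construction is theirs; we observe that it is a BFC code and include a full proof. On the converse side, the closest result is Watanabe's finite-length bound for identification \cite{Wat}. Like him, we truncate the channel against a single measure on the outputs. We then approximate the decoding sets, whereas \cite{HV,AW,Wat} approximate the encoders. A BFC code has one decoding set per function, so this bounds the number of functions at once.

The contribution of this paper is a proof of \cite[Theorem 1]{ZF} from two finite-length inequalities, each proved from first principles in about half a page. Let $M$ be the size of the largest transmission code of length $n$. Up to constants that depend on the error probabilities, they say the following.
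\begin{itemize}
\item If $mS\le M$, all functions of weight at most $S$ can be computed.
\item If a class $\mc F$ can be computed, then $\log|\mc F|\le M\min\{m,n\log|\mc X|\}$, where $\mc X$ is the input alphabet.
\end{itemize}
The three regimes follow by one calculation, and the factor of two disappears. The only outside input is the coding theorem that defines the Shannon capacity. A finite input alphabet is assumed for the small-weight upper bound and nowhere else in the main theorem. The Appendix shows that some such assumption is necessary, and that no channel covered by the original proof is lost.

We write $[M]:=\{1,\dots,M\}$. Logarithms have base $2$, and $u\sim v$ means $u/v\to1$.

\section{Problem formulation and assumptions}

We follow the definitions of \cite{ZF}. For each $n$, a channel assigns to every input word $x\in\mc X^n$ a distribution $W(\cdot|x)$ on $\mc Y^n$. For a distribution $Q$ on $\mc X^n$, put $QW(D):=\int W(D|x)\,Q(dx)$.

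\begin{definition}[BFC code]
Let $\mc F$ be a set of functions $\{0,1\}^m\to\{0,1\}$. An $(n,m,\mc F,\lambda_1,\lambda_2)$ BFC code has a distribution $Q_i$ on $\mc X^n$ for each message $i\in\{0,1\}^m$ and a set $D_f\subseteq\mc Y^n$ for each $f\in\mc F$, such that
\[
Q_iW(D_f)\ge1-\lambda_1\ \text{ if } f(i)=1,\qquad
Q_iW(D_f)\le\lambda_2\ \text{ if } f(i)=0 .
\]
\end{definition}

The Hamming weight of $f$ is $|f^{-1}[1]|$. The functions of weight exactly $S$ form the class $\wcf(S)$, and those of weight at most $S$ form $\wcf(\le S)$.

\begin{definition}[Computation capacity]
Fix classes $\{\mc F_m\}_m$ and a \emph{rate function} $L(R,n)$. A rate $R>0$ is achievable if, for all $\lambda_1,\lambda_2>0$, all $R'\in(0,R)$ and all large $n$, there is an $(n,m,\mc F_m,\lambda_1,\lambda_2)$ BFC code with $m\ge L(R',n)$. The computation capacity $\cbfc$ is the supremum of the achievable rates, or $0$ if there are none.
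\end{definition}

\subsection{Shannon capacity}

A transmission code of size $M$ and error $\epsilon$ consists of words $x_1,\dots,x_M\in\mc X^n$, not necessarily distinct, and disjoint sets $E_1,\dots,E_M\subseteq\mc Y^n$ with $W(E_k^c|x_k)\le\epsilon$ for all $k$. Let $M^*(n,\epsilon)$ be the supremum of the sizes of such codes. We say that $W$ \emph{has Shannon capacity $C$} if the coding theorem and its weak converse hold in the following form.
\begin{itemize}
\item[(A)] For every $R<C$ and every $\epsilon\in(0,1)$, we have $M^*(n,\epsilon)\ge2^{nR}$ for all large $n$.
\item[(B)] For every $R>C$ there is an $\epsilon\in(0,1)$ such that $M^*(n,\epsilon)\le2^{nR}$ for all large $n$.
\end{itemize}
Stationary memoryless channels satisfy both with $C=\sup I(X;Y)$. We do not assume that $W$ is memoryless.

\subsection{Connection to identification and set membership}

A BFC code for $\wcf(1)$ is an identification code with $2^m$ messages \cite{AD}, and a BFC code for $\wcf(K)$ is a $K$-identification code \cite{Ahl}.

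A one-probe membership scheme \cite{BMRV} stores a set $T$ of at most $S$ messages as a table of $M$ bits. To decide whether $i\in T$, it reads one bit at a random address whose distribution depends only on $i$. Give the table to the receiver and let the transmitter send the address. The result is a BFC code for $\wcf(\le S)$ over a noiseless channel with $M$ symbols.

\section{Main results}

Throughout, $S(m)$ is a nondecreasing integer sequence with $1\le S(m)\le2^m$. When it is unbounded, we read its inverse as $S^{-1}(y):=\max\{m:S(m)\le y\}$ for $y\ge S(1)$, as in \cite{HYZ}.

\begin{theorem}[Computation capacity for $\wcf(S)$ and $\wcf(\le S)$]\label{thm:main}
Let $W$ have Shannon capacity $C$ in the sense of (A) and (B). The following statements hold for $\{\wcf(S(m))\}_m$ and for $\{\wcf(\le S(m))\}_m$.
\begin{itemize}
\item (Small regime) Suppose that $\log S(m)/\log m\to a\in[0,\infty)$, and let $L(R,n)=2^{nR}$. Then $\cbfc\ge C/(1+a)$, with equality if $\mc X$ is finite.
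\item (Medium regime) Suppose that $\log S(m)/\log m\to\infty$ and $\log S(m)\le\alpha m$ for some $\alpha\in(0,1)$, and let $L(R,n)=S^{-1}(2^{nR})$. Then $\cbfc=C$.
\item (Large regime) Suppose that $\log S(m)/m\to1$ and $S(m)\le2^{m-1}$, and let $L(R,n)=nR$. Then $\cbfc=C$. For $\{\wcf(\le S(m))\}_m$ the condition $S(m)\le2^{m-1}$ is not needed.
\end{itemize}
\end{theorem}

Table~\ref{tab} compares these values with \cite[Theorem 1]{ZF}. We deduce them from the next two results, which hold for every channel and every block length.

\begin{theorem}[Achievability, after \cite{BMRV}]\label{thm:ach}
Let $m,S,t$ be positive integers and let $\epsilon\in(0,1)$. If
\[
22\,t^2mS\le M^*(n,\epsilon),
\]
then there is an $(n,m,\wcf(\le S),\epsilon+1/t,\epsilon+1/t)$ BFC code.
\end{theorem}

\begin{theorem}[Converse for an arbitrary class]\label{thm:conv}
Suppose that an $(n,m,\mc F,\lambda_1,\lambda_2)$ BFC code exists and that $\lambda_1+\lambda_2<\epsilon<1$. Put $\gamma:=(\epsilon-\lambda_1-\lambda_2)/2$ and $J:=\min\{|\mc X|^n,2^m\}$. Then
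\[
\log|\mc F|\le\frac{M^*(n,\epsilon)}{\gamma^2}\,\log(2J+1).
\]
\end{theorem}

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
Regime & Rate function & $\cbfc$ in \cite{ZF} & $\cbfc$ in Theorem~\ref{thm:main}\\
\midrule
Small (finite $\mc X$) & $2^{nR}$ & $[\,C/(1+2a),\ C/(1+a)\,]$ & $C/(1+a)$\\
Medium & $S^{-1}(2^{nR})$ & $[\,C/2,\ C\,]$ & $C$\\
Large & $nR$ & $C$ & $C$\\
\bottomrule
\end{tabular}
\caption{The computation capacity in the three regimes.}
\label{tab}
\end{table}

The two inequalities also recover the intermediate results of \cite{ZF}.
\begin{itemize}
\item By Theorem~\ref{thm:ach} and (A), the condition $mS\le2^{nR}$ with $R<C$ is sufficient for large $n$. This contains \cite[Theorem 2]{ZF}, which asks for $mS^2\le2^{nR}$. For $K$-identification with $K=2^{\kappa n}$ and $m=2^{nR}$, it makes every positive $R<C-\kappa$ achievable. The bounds in \cite{Ahl} are $C-2\kappa$ from below and $C-\kappa$ from above.
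\item For a discrete memoryless channel, (B) holds with every $\epsilon\in(0,1)$ \cite{Wol}. Theorem~\ref{thm:conv} then gives $\log|\mc F|\le2^{nR}$ for fixed $R>C$, fixed $\lambda_1+\lambda_2<1$ and large $n$. Together with \eqref{eq:size} below, this yields the strong converse \cite[Theorem 3]{ZF}. The case $S=1$ is the strong converse for identification.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $S=S(m)$, and let $\mc F_m$ be either of the two classes. In the small, medium and large regime respectively, put
\[
(\phi(m),\rho):=(\log m,\,1+a),\qquad(\log S(m),\,1),\qquad(m,\,1).
\]
In each case $\phi$ is nondecreasing and unbounded, $\log(mS)\sim\rho\,\phi(m)$, and for positive integers $k$
\begin{equation}\label{eq:L}
k\le L(R,n)\iff\phi(k)\le nR .
\end{equation}
The claimed capacity is $C/\rho$.

\textbf{Lower bound.} Fix $0<R<C/\rho$, and fix $\epsilon$ and $t$ with $\epsilon+1/t\le\min\{\lambda_1,\lambda_2\}$. Take $m=\lceil L(R,n)\rceil$. Then $m\to\infty$ and $\phi(m)\le nR+1$, so $\log(22t^2mS)\le n\rho R+o(n)$. Since $\rho R<C$, condition (A) and Theorem~\ref{thm:ach} give the required code for all large $n$.

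\textbf{Upper bound.} Suppose that a rate $R>C/\rho$ is achievable, and choose $C/\rho<R_1<R_2<R$. By (B) there is an $\epsilon$ with $M^*(n,\epsilon)\le2^{n\rho R_1}$ for large $n$. For every large $n$, take a BFC code with $\lambda_1=\lambda_2=\epsilon/4$ and $m\ge L(R_2,n)$. In particular $m\to\infty$. We apply Theorem~\ref{thm:conv} together with
\begin{equation}\label{eq:size}
\log|\mc F_m|\ge\log\binom{2^m}{S}\ge S(m-\log S).
\end{equation}

In the small regime the right side of \eqref{eq:size} is eventually at least $mS/2$. With $J\le|\mc X|^n$ we get
\begin{equation}\label{eq:small}
mS=O(n\,2^{n\rho R_1}).
\end{equation}
In the other two regimes $\log|\mc F_m|\ge S$ for large $m$. This follows from \eqref{eq:size} if $S\le2^{m-1}$, and $\wcf(\le S)$ always contains the $2^S$ functions supported in a fixed set of $S$ messages. With $J\le2^m$ we get $S/m=O(2^{nR_1})$, and here $\log(S/m)\sim\phi(m)$.

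Thus $\phi(m)\le nR_1+o(n)$ in every regime. Now take $n=\lceil\phi(k)/R_2\rceil$ and let $k\to\infty$. By \eqref{eq:L} we have $m\ge L(R_2,n)\ge k$. Hence $\phi(m)\ge\phi(k)>(n-1)R_2$, a contradiction. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:ach} and Theorem~\ref{thm:conv}}

\subsection{Proof of achievability}

We use the random construction and the alternating corrections of \cite{BMRV}; see also the account in \cite[Section 2]{Rom}. We write the corrections as a recursion, in the manner of the cascaded Bloom filters of \cite{CKRT}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
\emph{Encoder.} Put $M:=22t^2mS$. Give every message $i$ a list of $tm$ entries, all drawn independently and uniformly from $[M]$. Let $P_i$ be the distribution of the entry at a uniformly chosen position of this list. For a set $T$ of messages, let $A_T\subseteq[M]$ consist of the entries in the lists of its members, and define
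\[
T':=\{i\notin T: P_i(A_T)\ge1/t\}.
\]
We claim that the lists can be chosen so that
\begin{equation}\label{eq:shrink}
|T'|<|T|\qquad\text{whenever }1\le|T|\le S .
\end{equation}
Fix $T$ of size $s\in[S]$ and condition on its lists, so that $A_T$ is a fixed set of at most $tmS$ elements. A message $i\notin T$ lies in $T'$ when at least $m$ of its entries fall in $A_T$. These events are independent for different $i$, and each has probability at most
\[
\binom{tm}{m}\Big(\frac{tmS}{M}\Big)^m\le(et)^m\Big(\frac1{22t}\Big)^m<8^{-m}.
\]
There are at most $2^{ms}$ choices for $T$ and at most $2^{ms}$ choices for $s$ members of $T'$. So \eqref{eq:shrink} fails with probability at most $\sum_{s=1}^S2^{2ms}8^{-ms}<1$. Fix lists that satisfy it.

\emph{Decoder.} By \eqref{eq:shrink}, the recursion
\[
B_\emptyset:=\emptyset,\qquad B_T:=A_T\setminus B_{T'}
\]
defines $B_T$ for all $|T|\le S$. We show by induction on $|T|$ that $P_i(B_T)\ge1-1/t$ for $i\in T$ and $P_i(B_T)\le1/t$ for $i\notin T$. This is clear for $T=\emptyset$. Otherwise it holds for $T'$, and there are three cases.
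\begin{itemize}
\item If $i\in T$, then $P_i(A_T)=1$ and $i\notin T'$, so $P_i(B_T)=1-P_i(B_{T'})\ge1-1/t$.
\item If $i\in T'$, then $P_i(B_T)\le1-P_i(B_{T'})\le1/t$.
\item If $i\notin T\cup T'$, then $P_i(B_T)\le P_i(A_T)<1/t$.
\end{itemize}

The transmitter draws $k$ from $P_i$ and sends it with a transmission code of size $M$ and error $\epsilon$. The receiver outputs $1$ exactly when the decoded index lies in $B_{f^{-1}[1]}$. The output differs from $f(i)$ with probability at most $\epsilon+1/t$.
\end{IEEEproof}

\begin{remark}
The weaker rates of \cite{ZF} do not even need the recursion. Apply \eqref{eq:shrink} with $(1,tS)$ in place of $(S,t)$, which takes $M=22t^2mS^2$. Then $P_i(A_{\{j\}})<1/(tS)$ for all $i\ne j$, and by the union bound $A_T$ itself serves as the decoding set. This is the type of decoder used in \cite{ZF,HYZ}. The recursion saves a factor $S$ by accepting a few false negatives.
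\end{remark}

\subsection{Proof of the converse}

The proof has two steps. The first finds a measure of mass at most $M^*(n,\epsilon)$ that overlaps every output distribution. Truncated channels were used for identification in \cite{Ste,Wat}, and the functional that we maximize is the one studied by Barman and Fawzi \cite{BF}. The second step gives each decoding set a short description. It uses the potential argument familiar from the perceptron \cite{Nov} and from weak regularity lemmas \cite{TTV}. An iterative method for approximating encoders, by multiplicative weights, appears in \cite{TW}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
We may assume that the channel has exactly $J$ input words. Indeed, if $2^m<|\mc X|^n$, replace it by the channel $i\mapsto Q_iW$ with the identity encoder. This does not increase $M^*(n,\epsilon)$, because $Q_iW(E^c)\le\epsilon$ implies $W(E^c|x)\le\epsilon$ for some $x$. Put $M:=M^*(n,\epsilon)\ge1$, which we may assume finite. Let $w_x$ be the density of $W(\cdot|x)$ with respect to the finite measure $\sum_xW(\cdot|x)$. All integrals are taken against this measure.

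\emph{Step 1: a measure that overlaps every output.} Choose input words $x_0,\dots,x_M$, with repetitions allowed, that maximize $\int\max_kw_{x_k}$. Decode them by maximum likelihood, breaking ties by index. There are $M+1$ words, so one of them has error probability greater than $\epsilon$. Relabel so that this word is $x_0$, and put
\[
\mu:=\max\{w_{x_1},\dots,w_{x_M}\},\qquad\text{so that}\quad\int\mu\le M .
\]
The decoder errs on $x_0$ only where $w_{x_0}\le\mu$. Hence $\int\min\{w_{x_0},\mu\}>\epsilon$. Moreover,
\[
\int\min\{w_x,\mu\}=1+\int\mu-\int\max\{w_x,\mu\},
\]
and by our choice of words the last integral is largest at $x=x_0$. Therefore
\begin{equation}\label{eq:overlap}
\int\min\{w_x,\mu\}>\epsilon\qquad\text{for every }x .
\end{equation}

\emph{Step 2: a short description of each function.} Use the inner product $\ip gh:=\int gh\mu$, and put $v_x:=\min\{w_x/\mu,1\}$, with $v_x:=0$ where $\mu=0$. Then $v_x\mu=\min\{w_x,\mu\}$ and $\|v_x\|^2\le\int v_x\mu\le1$. For $f\in\mc F$ and $D=D_f$ we have $\|\one_D\|^2\le M$, and \eqref{eq:overlap} gives
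\begin{equation}\label{eq:trunc}
0\le W(D|x)-\ip{v_x}{\one_D}=\int_D\big(w_x-\min\{w_x,\mu\}\big)<1-\epsilon .
\end{equation}

Start from $g=0$. As long as some $x$ has $|\ip{v_x}{\one_D-g}|>\gamma$, add $\pm\gamma v_x$ to $g$, using the sign of that inner product. Each step lowers $\|\one_D-g\|^2$ by
\[
2\gamma\,|\ip{v_x}{\one_D-g}|-\gamma^2\|v_x\|^2>\gamma^2 ,
\]
so the process stops after at most $M/\gamma^2$ steps. The final $g$ is thus a sum of $\lfloor M/\gamma^2\rfloor$ terms, each equal to $0$ or to some $\pm\gamma v_x$. There are at most $(2J+1)^{M/\gamma^2}$ such sums.

It remains to see that $g$ determines $f$. By \eqref{eq:trunc} and the stopping rule, every $x$ satisfies
\[
W(D|x)-(1-\epsilon)-\gamma<\ip{v_x}{g}\le W(D|x)+\gamma .
\]
So the average $\sum_xQ_i(x)\ip{v_x}{g}$ is at most $\lambda_2+\gamma$ if $f(i)=0$, and exceeds $\epsilon-\lambda_1-\gamma=\lambda_2+\gamma$ if $f(i)=1$. Distinct functions therefore give distinct sums $g$, and $|\mc F|\le(2J+1)^{M/\gamma^2}$.
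\end{IEEEproof}

\appendix

The proof of Theorem~\ref{thm:main} is complete and uses nothing below. The statement in \cite{ZF} does not specify the alphabets, but its proof quotes the identification converse for discrete memoryless channels \cite[Theorem 2]{AW}. Theorem~\ref{thm:main} covers all those channels. Here we examine broader readings of the statement.

\subsection{The small-weight upper bound fails for unrestricted alphabets}

Consider the memoryless channel with $\mc X=\mathbb N$ that, at each use, draws a fresh sequence $h\in\{0,1\}^{\mathbb N}$ of independent fair bits and outputs $(h,h(x))$. Since $h$ is independent of the input, $C\le1$. Let the transmitter send its message, read as a positive integer, $n$ times. The receiver outputs $1$ if some member of $f^{-1}[1]$ is consistent with all $n$ outputs. There are no false negatives, and a false positive has probability at most $S2^{-n}$. In the small regime every $R>0$ with $aR<1$ is therefore achievable, so $\cbfc>C/(1+a)$.

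\subsection{Channels for which the identification converse is assumed}

An identification code of size $N$ is a family $(Q_j,D_j)_{j\in[N]}$ with $Q_jW(D_j^c)\le\lambda_1$ and $Q_\ell W(D_j)\le\lambda_2$ for $\ell\ne j$. The proof in \cite{ZF} applies to any channel that satisfies (A) and the following property.
\begin{itemize}
\item[(ID)] For all $R>C$, all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, and all large $n$, every identification code has $\log N\le2^{nR}$.
\end{itemize}
All the equalities of Theorem~\ref{thm:main} hold for such channels too, whatever the alphabets. First, (ID) implies (B), by Theorem~\ref{thm:ach} with $S=1$, $t=8$ and $\epsilon=1/4$. Second, finiteness of $\mc X$ was used only to obtain \eqref{eq:small}. Under (ID), that bound follows from the averaging reduction of \cite{Ahl,ZF}, as we now check.

In the small regime $q:=2^{\lfloor m/2\rfloor}\ge S$ for large $m$. Fix $U\subseteq\mathbb F_q$ of size $S$, and regard $U\times\mathbb F_q$ as a set of messages. The graphs over $U$ of the polynomials of degree at most $S/2$ are at least $q^{S/2}$ sets of size $S$, and any two share at most $S/2$ points. For each graph, average the encoders $Q_i$ over its points and keep the decoding set of its indicator function. This is an identification code with errors $\lambda_1$ and $\lambda_2+1/2$. For $\lambda_1=\lambda_2=\epsilon/4$, property (ID) gives $(S/2)\lfloor m/2\rfloor\le2^{n\rho R_1}$, which implies \eqref{eq:small}.

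\subsection{Other conventions for $C$ and $S^{-1}$}

Suppose that $\phi(m+1)\sim\phi(m)$. This always holds in the small and large regimes, and it holds for every weight in \cite[Proposition 1]{ZF}. Then two conventions can be relaxed.

First, (B) is needed only for infinitely many $n$, as when capacity is defined by a lower limit. Along those $n$ we still have $\phi(m)\le nR_1+o(n)$, while $m+1>L(R_2,n)$ gives $\phi(m+1)>nR_2$, a contradiction.

Second, $S^{-1}$ may be the inverse of a continuous strictly increasing interpolation of $S$. This raises $L$ by less than $1$. The upper bound is unaffected, and the choice $m=\lceil L(R,n)\rceil$ in the lower bound still satisfies $\phi(m)\le nR+o(n)$.

\end{document}
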